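\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\val}{\mathit{val}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\bag}{\mathit{bag}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\own}{\mathit{own}}

\title{Model Checking Memoryless Strategies under Partial Observability and Fairness Constraints\\with an Arbitrarily Small Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Busard, Pecheur, Qu and Raimondi model check $ATLK^F_{po}$, a logic of memoryless strategies under partial observability and unconditional fairness, by enumerating uniform strategies. On an explicit model with $n$ states, where a coalition has at most $a\ge2$ joint actions per state, this takes $a^{\Theta(n)}$ steps in the worst case. For every $\varepsilon>0$ we give a deterministic algorithm that runs in time $a^{\varepsilon n}$ times a polynomial whose degree depends on $\varepsilon$, for any number of agents, transitions and fairness constraints. With at most $2^{\sqrt n}$ fairness constraints, the time is $a^{O(n/\log^c n)}$ times a polynomial for every $c<1/4$, which is subexponential for fixed $a$. Both bounds rely on a recent constraint satisfaction algorithm of Gaspers.
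\end{abstract}

\section{Introduction}

Strategic abilities, as expressed in Alternating-time Temporal Logic~\cite{AHK}, are expensive to verify when agents see only part of the state. Model checking Schobbens' memoryless logic ATL$_{ir}$~\cite{Schobbens} is $\Delta_2^P$-complete~\cite{JD}. Busard, Pecheur, Qu and Raimondi added fairness constraints on states and proved the correctness of two algorithms for the resulting logic $ATLK^F_{po}$~\cite{BPQR13}. Like the algorithm of Calta et al.~\cite{Calta}, these split the available actions into uniform strategies. The same authors later established $\Delta_2^P$-completeness~\cite{BPQR15} and compared several ways of pruning the search~\cite{BPQR19}, while Jamroga et al.\ gave up exactness in exchange for fixpoint approximations~\cite{JKKM}. To the best of our knowledge, no exact algorithm for this logic has a worst-case bound below $2^{\Omega(n)}$ on models with $n$ states, even for one agent with two actions.

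Meanwhile, preprints of OpenAI and Anthropic have given subexponential algorithms for 3-SAT~\cite{OpenAI,Anthropic}, and Gaspers has extended them to constraint satisfaction with large domains~\cite{Gaspers}. The consequences closest to our problem are subexponential algorithms for vertex-ordering problems~\cite{Ordering} and for counting acyclic vertex sets under side constraints~\cite{Acyclic}. When the numbers of actions and of fairness constraints are both fixed, excluding fair cycles is close to an acyclicity condition, and we claim no novelty for acyclicity itself. Our concern is the full logic, in which neither number is fixed.

In this paper we show that the exponent of the model checking problem can be made arbitrarily small. Let $M$ be an explicit model with $n$ states, and let $a\ge2$ bound the number of joint actions that a coalition of the formula $\phi$ has in one state. Taking Gaspers' algorithm as a subroutine, we check $\phi$ deterministically in time
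\[
a^{\varepsilon n}\,|M|^{O_\varepsilon(1)}\,|\phi| \qquad\text{for every }\varepsilon>0 .
\]
If $M$ has at most $2^{\sqrt n}$ fairness constraints, the time becomes $a^{O(n/\log^c n)}|M|^{O(1)}|\phi|$ for every $c<1/4$. If the branching is also bounded, every $c<1/2$ is allowed (Theorem~\ref{th:main}).

To see where the difficulty lies, consider a variant of the repeated card game used in~\cite{BPQR13}. There are $m$ possible deals. The player can narrow the current deal down to two candidates, and must then keep or swap his card. A fair dealer is described by one fairness constraint per deal. The model has $O(m)$ states, $m$ fairness constraints and $2^{m/2}$ uniform strategies. A strategy takes only $m/2$ bits to write down. In a general model of this shape, however, the usual proof that a strategy wins gives each state a rank and each rank a fairness constraint that it avoids~\cite{LPS}. This costs $\Theta(\log m)$ bits per state, whereas the new satisfiability algorithms divide the exponent only by about $\sqrt{\log m}$. The direct encoding is therefore slower than enumeration.

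Our algorithm writes down the ranks of a few states only. It eliminates the others in small groups, and passes on the sets of states whose fairness remains to be tested. We borrow two classical devices: repeated ball growing, due to Awerbuch~\cite{Awerbuch} and Alon et al.~\cite{AKPW}, and sparsification by a short greedy fingerprint, in the spirit of Kleitman and Winston~\cite{KW} and of Impagliazzo et al.~\cite{IPZ}.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:mc} gives a basic algorithm for sparse models, extends it to all models and discusses the limits of the result. Section~\ref{sec:concl} concludes.

\section{Syntax and Semantics}\label{sec:logic}

We follow~\cite{BPQR13} and recall only what the algorithms need. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

\paragraph{Syntax}
Formulae are built from atomic propositions with Boolean connectives, CTL operators, knowledge operators and the strategic operators $\langle\Gamma\rangle\psi$ and $[\Gamma]\psi$. Here $\Gamma$ is a set of agents and $\psi$ is one of $X\phi$, $G\phi$, $\phi_1U\phi_2$ and $\phi_1W\phi_2$.

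\paragraph{Models and notation}
A model $M=\langle Ag,S,Act,T,I,\{\sim_i\},V,F\rangle$ has a set $Ag$ of agents, a set $S$ of $n$ states, joint actions $Act=\prod_iAct_i$, transitions $T\subseteq S\times Act\times S$, initial states $I$, a labelling $V$ and fairness constraints $F\subseteq2^S$. Each agent $i$ has an equivalence relation $\sim_i$ on $S$, whose classes are its local states. Its nonempty set $enabled(s,i)$ of available actions depends only on the class of $s$.

Models are given explicitly, with a table of successors for each state and each combination of enabled actions, and $|M|$ is the size of this description. For $\alpha\in\prod_{i\in\Gamma}enabled(s,i)$, let $img(s,\alpha)$ be the set of successors of $s$ under the joint actions that extend $\alpha$. We write $a$ for the maximum of $2$ and the numbers $\prod_{i\in\Gamma}|enabled(s,i)|$, taken over all states $s$ and all coalitions $\Gamma$ in the strategic operators of the formula. Thus $a\le|M|$. The \emph{branching} is the largest size of a set $img(s,\alpha)$ for these coalitions.

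Paths are infinite, and a path is \emph{fair} when it visits every $f\in F$ infinitely often. A \emph{uniform strategy} of agent $i$ chooses one enabled action for each class of $\sim_i$. The \emph{outcomes} of a profile of such strategies for $\Gamma$ are the paths on which the agents of $\Gamma$ always make these choices.

\paragraph{Semantics}
We have $s\models^F_{po}\langle\Gamma\rangle\psi$ when some profile of uniform strategies for $\Gamma$ makes $\psi$ true on every fair outcome from every $s'\sim_\Gamma s$. The formula $[\Gamma]\psi$ means $\neg\langle\Gamma\rangle\neg\psi$. The other operators have their standard fair semantics, and are evaluated in polynomial time once their arguments are known~\cite{BPQR13}.

\begin{remark}
Our algorithms accept any set of starting states, so $\sim_\Gamma$ may be read as either the union or the intersection of the relations $\sim_i$. A coalition that pools its observations when acting is also covered, by treating it as a single agent.
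\end{remark}

\section{Model Checking $ATLK^F_{po}$}\label{sec:mc}

\paragraph{Constraint satisfaction}
A constraint satisfaction problem (CSP) has variables with finite domains and constraints given by tables. The \emph{width} of a constraint is the logarithm of the number of assignments to its scope. The following is the only recent result that our proofs use.

\begin{theorem}[{Gaspers~\cite[Theorem 27]{Gaspers}}]\label{th:csp}
If the widths of the constraints of a CSP are at most $B$ and sum to at most $L$, then its satisfiability can be decided deterministically in time $2^{O(L/\sqrt{\log(2+L/B)})}$ times a polynomial in the size of the CSP.
\end{theorem}

Gaspers states this bound for computing the weighted number of solutions over any commutative ring. The form above follows by counting modulo a power of two that exceeds the number of assignments.

\paragraph{From strategies to selections}
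We first restate the strategic operators as a problem on graphs. A \emph{selection instance} consists of variables with finite nonempty domains, a set $P$ of $N$ numbered \emph{nodes} and a family $\cF\subseteq2^P$. Each node has a set of variables, its \emph{scope}, and every variable is in some scope. The assignments to the scope of a node are its \emph{options}, and each node has at most $A$ of them, where $A\ge2$. For each node $u$ and option $o$, a set $\suc(u,o)\subseteq P$ is given.

An assignment $\sigma$ to all variables gives each node $u$ an option $\sigma(u)$. It defines the graph $\cG_\sigma$ with edges $u\to v$ for $v\in\suc(u,\sigma(u))$. A \emph{cycle} is a closed walk of positive length, and it is \emph{fair} if it meets every set in $\cF$. A set $Y\subseteq P$ is \emph{safe} if it contains no fair cycle of $\cG_\sigma$. Subsets of safe sets are safe. Safety of $Y$ depends only on the options of the nodes of $Y$, and is tested in polynomial time by computing strongly connected components. We call $\sigma$ a \emph{solution} if $P$ is safe.

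\begin{theorem}\label{th:reduce}
Let $J\subseteq S$, and let a nondeterministic B\"uchi automaton with $q$ states accept the sequences of states that violate $\psi$. In polynomial time one can build a selection instance with $N=qn+1$, $A=2a$ and $|\cF|\le|F|+1$ that has a solution iff some profile of uniform strategies for $\Gamma$ makes $\psi$ true on all fair outcomes from $J$.
\end{theorem}

\begin{proof}
Let the automaton have states $Q$, initial state $z_0$, accepting states $Acc$ and transition function $next$. Put $P=(S\times Q)\cup\{\top\}$. There is one variable for each $i\in\Gamma$ and each class of $\sim_i$, ranging over the enabled actions, and one on/off variable for each node $(s,z)$. The scope of $(s,z)$ consists of its on/off variable and the variables of the classes of $s$. The latter determine a joint action $\alpha$ of $\Gamma$.

The successors of $(s,z)$ are $img(s,\alpha)\times next(z,s)$ if the node is on, and $\{\top\}$ if it is off. The node $\top$ has an empty scope and the successors $J\times\{z_0\}$. The family $\cF$ consists of $(S\times Acc)\cup\{\top\}$ and the sets $(f\times Q)\cup\{\top\}$ for $f\in F$.

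A profile wins iff, with all nodes on, no fair cycle is reachable from $J\times\{z_0\}$. Given a winning profile, leave exactly the reachable nodes on. No edge then enters a node that is off, so neither such a node nor $\top$ lies on a cycle, and we have a solution. Conversely, every cycle through $\top$ is fair. In a solution, all nodes reachable from $J\times\{z_0\}$ are therefore on. They contain no fair cycle, so the profile wins.
\end{proof}

For the four path operators and their negations, automata with $q\le3$ suffice once the state subformulae have been evaluated.

From now on $k$ is a power of two with $k_0\le k\le N^{1/3}$, and $\lambda=\log k$. We also fix $\gamma\in(0,1/2)$. The threshold $k_0$ is a sufficiently large constant. Up to Theorem~\ref{th:thin}, both $k_0$ and all hidden constants depend only on $\gamma$.

A real function on the nodes \emph{descends} along a graph if it does not increase along any edge. A \emph{grading} of a solution $\sigma$ is a function $r:P\to[2k]$ that descends along $\cG_\sigma$, together with a \emph{tag} for each $j\in[2k]$. The tag is either a set $f_j\in\cF$ disjoint from the \emph{level} $r^{-1}(j)$, or the word \emph{small}, in which case the level must have at most $2N/k$ nodes. We call $r(u)$ the \emph{rank} of $u$.

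\begin{theorem}\label{th:grade}
Every solution has a grading.
\end{theorem}

\begin{proof}
List the strongly connected components of $\cG_\sigma$ so that no edge leads to a later component. Call a component large if it has more than $N/k$ nodes. A large component has a cycle through all its nodes, so it misses some set of $\cF$. Make it a level, tagged with that set.

Pack the other components, in order, into small levels. Close such a level when it exceeds $N/k$ nodes, when the next component is large, or when the list ends. Fewer than $k$ levels have more than $N/k$ nodes, and every other level is the last one or immediately precedes a large component. There are thus at most $2k$ levels. Number them in order and tag the unused numbers as small.
\end{proof}

\paragraph{Model checking $ATLK^F_{po}$ -- basic algorithm}
The basic algorithm needs a sparse substitute for the successor sets. A \emph{$d$-skeleton} $\cK$ consists of a set $E_0$ of at most $dN$ directed edges, a set of \emph{allowed} options for each node, and a set $\suc'(u,o)$ of at most $d$ nodes for each allowed option. Every node of $\suc(u,o)$ must be reachable from $\suc'(u,o)$ by a possibly empty path in $E_0$.

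If $\sigma$ uses only allowed options, let $\cK_\sigma$ be the graph formed by $E_0$ and the edges from each $u$ to $\suc'(u,\sigma(u))$, with loops removed. A function that descends along $\cK_\sigma$ also descends along $\cG_\sigma$. We say that $\cK$ \emph{fits} $(\sigma,r)$ if $\sigma$ uses only allowed options and $r$ descends along $\cK_\sigma$. Safety always refers to $\cG_\sigma$.

Fix a $d$-skeleton with $1\le d\le\lambda$, and put
\[
\delta=\tfrac14-\tfrac\gamma2,\qquad R=\lceil\lambda^\delta\rceil,\qquad \tau=\lceil4/\delta\rceil+1,\qquad \rho_i=(4R)^{i-1}.
\]
The certificate for a solution has two parts. The first, the \emph{advice}, is short enough to be enumerated. It consists of a tag for each $j\in[2k]$, a set $Z$ of at most $N/\lambda^{3/2}$ nodes called \emph{landmarks}, a value $\val(z)\in[2k]$ for each landmark, and a subset of \emph{pinned} landmarks, each with a prescribed option. A \emph{cell} is a point $\{\val(z)\}$, or a nonempty open real interval whose ends are values of landmarks or $\pm\infty$. A cell is thus named by at most two landmarks.

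The second part, the \emph{elimination}, will be found with Theorem~\ref{th:csp}. It consists of an assignment $\sigma$, sets $P=P_1\supseteq\dots\supseteq P_{\tau+1}=\emptyset$ and, for each \emph{round} $i\in[\tau]$:
\begin{itemize}
\item a set $C_i$ of \emph{comparisons} $u\bowtie v$ between distinct nodes of $P_i$, where $\bowtie$ is $<$, $=$ or $>$;
\item a set $\bag_i(u)\subseteq P$ for each $u\in P_i$, with $\bag_1(u)=\{u\}$;
\item a partition of $P_i$ into \emph{groups}, each with a cell and a total preorder on its members.
\end{itemize}
The classes of the preorder are called \emph{tiers}, and a group whose cell is a point must have a single tier. We write $\cell_i(u)$ for the cell of the group of $u$, call the nodes of $P_{i+1}$ the \emph{survivors} of round $i$, and put $C_{\tau+1}=\emptyset$. The following conditions must hold.
\begin{enumerate}
\item[(E1)] The assignment $\sigma$ uses only allowed options. Each pinned $z$ has its prescribed option and $\cell_1(z)=\{\val(z)\}$. For each edge $u\to v$ of $\cK_\sigma$ with no pinned end, $C_1$ contains $u=v$ or $u>v$. For each edge $u\to v$ with a pinned end, $x\ge y$ for all $x\in\cell_1(u)$ and $y\in\cell_1(v)$.
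\item[(E2)] Each survivor $u$ of round $i$ satisfies $\cell_{i+1}(u)\subseteq\cell_i(u)$.
\item[(E3)] Each comparison $u\bowtie v$ of $C_i$ belongs to $C_{i+1}$, or holds for all pairs in $\cell_i(u)\times\cell_i(v)$, or joins two members of one group and holds in its preorder.
\item[(E4)] List the survivors of a group in nondecreasing order, breaking ties by node number. For any two consecutive ones, $C_{i+1}$ contains the comparison that holds in the preorder.
\item[(E5)] Let $Y$ be the union of the bags of a tier. If the tier has survivors, the first of them gets $Y$ as its next bag and the others get $\emptyset$. If it has none and its cell is an open interval, $Y$ is safe. If it has none and its cell is $\{j\}$, we say that $Y$ is \emph{deposited} at $j$.
\item[(E6)] Let $Y_j$ be the union of the sets deposited at $j$ in all rounds. Then $Y_j$ is safe if $j$ is tagged small, and is disjoint from $f_j$ otherwise.
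\end{enumerate}

Intuitively, a round settles the relative order inside each group and leaves only the survivors to be placed on the real line. A survivor carries in its bag the nodes that will share its position, so that their safety can be tested later.

\begin{theorem}\label{th:sound}
For any advice, the assignment of an elimination is a solution.
\end{theorem}

\begin{proof}
By downward induction on $i$ we build a function $r_i:P_i\to\mathbb R$ that satisfies $C_i$, has $r_i(u)\in\cell_i(u)$ for all $u$, and has the following property. For each value $x$ of $r_i$, the set $\Lambda_i(x)=\bigcup\{\bag_i(u)\mid r_i(u)=x\}$ is contained in $Y_x$ if $x\in[2k]$, and is safe otherwise. For $i=\tau+1$ the empty function will do.

Given $r_{i+1}$, consider a group of round $i$. By (E2) and (E4), its survivors have values in its cell, and these values are ordered exactly as in the preorder. If the cell is $\{j\}$, give all members the value $j$. Otherwise give each tier with survivors their common value. Insert the remaining tiers at their places in the order, using non-integer values of the cell that are used nowhere else. This is possible because the cell is an open interval.

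The function $r_i$ extends $r_{i+1}$ and respects all cells and preorders, so it satisfies $C_i$ by (E3). By (E5), the bags of a tier with survivors and value $x$ lie in $\Lambda_{i+1}(x)$. The bags of any other tier either lie in $Y_x$, or form a safe set that has the new value $x$ to itself. This completes the induction.

By (E1), $r_1$ descends along $\cK_\sigma$, and hence along $\cG_\sigma$. Every cycle therefore lies in one set $r_1^{-1}(x)=\Lambda_1(x)$. All these sets are safe, because (E6) makes each $Y_j$ safe.
\end{proof}

We next show that a solution has an elimination in which nodes refer only to nearby nodes. Let $\cK^*$ be the undirected graph that contains the edges of $E_0$ and joins each $u$ to $\suc'(u,o)$ for every allowed $o$. A \emph{route} is a walk in $\cK^*$ in which no node other than the last is pinned, and $\dist(u,v)$ is the least length of a route from $u$ to $v$. This distance is symmetric on unpinned nodes, and it satisfies the triangle inequality whenever the middle node is unpinned. Put $m_i=|P_i|+|C_i|$.

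\begin{theorem}\label{th:small}
Suppose that $\cK$ fits $(\sigma,r)$, where $\sigma$ is a solution and $r$ is a grading of it. Then there are advice with the tags of $r$ and an elimination with assignment $\sigma$ such that:
\begin{enumerate}
\item[(a)] each unpinned node has at most $A\lambda^3$ neighbours in $\cK^*$, and each pinned node forms a group by itself, is in no comparison and does not survive;
\item[(b)] in round $i$, each $u\in P_i$ is within distance $\rho_{i+1}$ of the members of its group, the nodes it is compared with, and the landmarks naming its cell;
\item[(c)] each group has $\lambda^{O(1)}$ members and each node is in $\lambda^{O(1)}$ comparisons;
\item[(d)] $\sum_{i\le\tau}m_i\rho_{i+1}\le dN\lambda^\delta(\log\lambda)^{O(1)}$;
\item[(e)] every set deposited at $j$ lies in $r^{-1}(j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Landmarks.} Every landmark $z$ will have $\val(z)=r(z)$. Pin the nodes of degree above $A\lambda^3$ in $\cK^*$ and those of total degree above $\lambda^3$ in $\cK_\sigma$, and prescribe their options according to $\sigma$. The two graphs have at most $2AdN$ and $2dN$ edges, so the set $Z_0$ of pinned nodes has size $O(N/\lambda^2)$.

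For unpinned $u$, $i\in[\tau]$ and $j\in[2k]$, define
\[
Near(u,i,j)=\{w\text{ unpinned}\mid \dist(u,w)\le2R\rho_i\text{ and }r(w)\text{ is between }r(u)\text{ and }j\},
\]
where ``between'' includes both ends. Sample each unpinned node with probability $\ln(2k\tau\lambda^3)/\lambda^3$. Then add one node from each of these sets that has at least $\lambda^3$ elements and was missed. There are at most $2k\tau N$ sets, so the expected number of chosen nodes is at most $(N/\lambda^3)(1+\ln(2k\tau\lambda^3))$. Hence some set $Z_1$ of $O(N/\lambda^2)$ unpinned nodes meets every $Near(u,i,j)$ of size at least $\lambda^3$.

In round 1, each pinned $z$ forms a group with cell $\{r(z)\}$ and does not survive. For each edge $u\to v$ of $\cK_\sigma$ between unpinned nodes, put into $C_1$ the comparison that holds under $r$. Then $m_1\le3dN$. We maintain two invariants: the comparisons of $C_i$ hold under $r$ and join unpinned nodes at distance at most $\rho_i$; and each node is in at most $\lambda^3+2i$ of them. Consider a round $i<\tau$.

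\emph{Small balls.} Call a comparison $u\bowtie v$ of $C_i$ \emph{resolved} if $Near(u,i,r(v))$ meets $Z_1$. Let $H$ be the undirected multigraph of unresolved comparisons on the unpinned nodes of $P_i$. We claim that the ball $Y$ of radius $R$ around any node $x$ of $H$ has at most $2R\lambda^3$ nodes.

Any two nodes of $Y$ are at distance at most $2R\rho_i$. So for an edge $u\bowtie v$ of $H$ inside $Y$, the nodes of $Y$ with rank between $r(u)$ and $r(v)$ belong to $Near(u,i,r(v))$. That set misses $Z_1$, so there are fewer than $\lambda^3$ of them. Following a shortest path in $H$ from $x$ to $w\in Y\setminus\{x\}$, we find that fewer than $R\lambda^3$ nodes of $Y$ have rank between $r(x)$ and $r(w)$. Applying this to a node $w$ of largest rank and to one of smallest rank proves the claim.

\emph{Clusters.} Choose a node $x$ of $H$, and let $e_p$ be one plus the number of edges inside the ball of radius $p$ around $x$. Then $e_0=1$, and $e_R\le\lambda^8$ by the claim and the degree bound. So some $p<R$ satisfies $e_{p+1}\le(1+\eta)e_p$, where
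\[
\eta=\lambda^{8/R}-1=O((\log\lambda)/R).
\]
Remove the ball of radius $p$ as a \emph{cluster} with \emph{centre} $x$. This cuts at most $e_{p+1}-e_p\le\eta e_p$ edges. Repeat in the remaining graph until no node is left. In total at most $\eta m_i$ edges are cut, and their ends are the survivors.

\emph{Groups.} For a cluster with centre $x$, take as \emph{cut points} the ranks of the nodes $z\in Z_0\cup Z_1$ with $\dist(x,z)\le3R\rho_i$. They partition $\mathbb R$ into points and open intervals. The members of the cluster whose ranks lie in the same part form a group, with that part as its cell and with the preorder given by $r$. Let $C_{i+1}$ consist of the cut edges and the comparisons required by (E4).

Each member of a cluster is within distance $(R-1)\rho_i$ of the centre, which gives (b). Each survivor gains at most two comparisons. So both invariants are preserved, and together with the bound on balls they give (c). There are at most $2\eta m_i$ survivors, so $m_{i+1}\le5\eta m_i$.

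\emph{Conditions (E1)--(E3).} In round 1, the pinned neighbours of an unpinned node $u$ are within distance $R\rho_1$ of its centre. Their ranks are thus cut points, which gives (E1). In a later round $i$, the landmarks naming $\cell_{i-1}(u)$ are within distance $\rho_i$ of $u$, so their ranks are cut points too. Since both cells contain $r(u)$, we get (E2).

For (E3), the cut edges belong to $C_{i+1}$. A comparison inside a cluster joins either two members of one group, or nodes in different parts of one partition of $\mathbb R$, and it is covered in both cases. There remains a resolved comparison $u\bowtie v$, with $z\in Z_1\cap Near(u,i,r(v))$. The node $z$ is within distance $(R-1)\rho_i+\rho_i+2R\rho_i=3R\rho_i$ of the centres of both $u$ and $v$. Hence $r(z)$ is a cut point of both clusters. As it lies between $r(u)$ and $r(v)$, the comparison holds on all of $\cell_i(u)\times\cell_i(v)$.

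\emph{The last round.} We have $m_i\le3dN(5\eta)^{i-1}$, so $m_i\rho_{i+1}\le12dNR(20\eta R)^{i-1}$. This proves (d), since $\tau$ is a constant. From $R^{\tau-1}\ge\lambda^4$ and $d\le\lambda$ we also get $m_\tau\le N/\lambda^2$. Let $Z=Z_0\cup Z_1\cup P_\tau$, which has at most $N/\lambda^{3/2}$ elements. In round $\tau$, each $u\in P_\tau$ forms a group with cell $\{r(u)\}$, named by $u$ itself. This satisfies (E2)--(E4).

Finally, define the bags by (E5). By induction, all nodes of $\bag_i(u)$ have rank $r(u)$, which gives (e). The sets in (E5) and (E6) are safe because $\sigma$ is a solution, and $Y_j$ misses $f_j$ by (e).
\end{proof}

To pass an elimination to a CSP solver, we write it as a set of \emph{records}. A record is a pair $(u,w)$ of a node $u$, its \emph{sender}, and a nonempty binary word $w$ in a fixed self-delimiting format. Its \emph{length} is $|w|$. Inside $w$, a node is named by a route from $u$, and each step of the route is the index of a neighbour, written with $O(\log(A\lambda))$ bits. A set of nodes is written as a closed route from $u$ with some positions marked, and each mark carries the option of its node.

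Each group chooses one member as its \emph{leader}, and each $j\in[2k]$ has an additional receiver called its \emph{collector}. There are three kinds of records.
\begin{itemize}
\item Each $u\in P_i$ sends a \emph{report} to its leader. The report contains $i$, the leader, the number of the tier of $u$ in its group, $\cell_i(u)$, $\bag_i(u)$ and a survival flag. A survivor adds its next bag and the comparison with the following survivor required by (E4), if there is one.
\item For each $u\bowtie v$ in $C_i$, the node $u$ sends a \emph{comparison record} to $v$. It contains $i$, $v$ and $\bowtie$, together with the leader, tier number and cell of $u$.
\item For each nonempty set deposited at a small $j$, the leader sends a \emph{deposit} to collector $j$. It contains the round, the set and the landmark naming the cell $\{j\}$.
\end{itemize}
Given the skeleton and the advice, a record determines its receiver.

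Split $P$ into $k$ blocks of at most $\lceil N/k\rceil$ nodes. The blocks and the collectors are the $3k$ \emph{sites}. Put
\[
\beta=\lceil k^{1/4}\log A\rceil,\qquad L=dN\lambda^{2\delta}\log A,\qquad B=(N\log A)/\sqrt k .
\]
For sites $s,t$ and $\ell\in[\beta]$, let $Rec(s,t,\ell)$ be the set of all well-formed records of length $\ell$ with sender in $s$ and receiver in $t$. A \emph{count table} $\mu$ gives a number $\mu(s,t,\ell)\le N^2$ for each such triple.

The problem $CSP(\mu)$ has the variables of the selection instance and, for each triple, a variable ranging over the subsets of $Rec(s,t,\ell)$ of size $\mu(s,t,\ell)$. It has one constraint per site. The scope of this constraint consists of the scopes of the nodes of the site and the record variables in which the site sends or receives. The constraint performs the following tests.
\begin{enumerate}
\item[(T1)] Each node $u$ sends exactly one report in each round of a nonempty initial segment of $[\tau]$, and no other report. It survives in all these rounds but the last. Its first bag is $\{u\}$ with option $\sigma(u)$, and consecutive reports agree on the bag and satisfy (E2).
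\item[(T2)] Each node sends and receives comparison records only for rounds in which it reports. Those it sends agree with its reports and include the comparisons announced there. Those it receives satisfy (E3).
\item[(T3)] Each node tests the requirements of (E1) on its own option and cell, on its outgoing edges if it is unpinned, and on its incoming edges from pinned nodes. The options and cells of pinned nodes are read from the advice.
\item[(T4)] The reports that a node receives in one round describe a group, with a common cell and a single tier if that cell is a point. The announced comparisons and next bags, options included, are those prescribed by (E4) and (E5), and the sets that (E5) requires to be safe are safe. The node sends exactly the required deposits, and each set deposited at a $j$ tagged $f_j$ misses $f_j$.
\item[(T5)] The union of the sets that a collector receives is safe.
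\end{enumerate}
Each test takes polynomial time and reads only the instance, the skeleton, the advice and the scope of its constraint. Algorithm~\ref{algo:solve} tries all advice and all count tables.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{A selection instance, the parameter $k$, and a $d$-skeleton $\cK$ with $1\le d\le\lambda$.}
\KwResult{\emph{true} if a solution is found, \emph{false} otherwise.}
\For{each advice and each count table $\mu$}{
  \If{$CSP(\mu)$ has nonempty domains, widths at most $B$ and total width at most $L$}{
    \lIf{$CSP(\mu)$ is satisfiable (Theorem~\ref{th:csp})}{\Return \emph{true}}
  }
}
\Return \emph{false}
\caption{$Solve(\cK)$}\label{algo:solve}
\end{algorithm}

\begin{theorem}\label{th:solve}
If $Solve(\cK)$ returns true, the instance has a solution. If $\cK$ fits a solution and one of its gradings, $Solve(\cK)$ returns true. The running time is $A^{O(dN/\lambda^\gamma)}(|\cF|+1)^{2k}$ times a polynomial in the size of the instance.
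\end{theorem}

\begin{proof}
First, take a satisfying assignment of some $CSP(\mu)$. Let $P_i$ be the set of senders of reports for round $i$, group them by receiver, and read $C_i$ from the comparison records. By (T1) and (T4), every option stored in a bag is the one that $\sigma$ gives to its node, so all safety tests refer to $\cG_\sigma$. The tests then state exactly that we have an elimination, and $\sigma$ is a solution by Theorem~\ref{th:sound}.

Second, suppose that $\cK$ fits $(\sigma,r)$, and write the elimination of Theorem~\ref{th:small} as records. Bags of round 1 need routes of length zero. A closed route for the union of the bags of a tier in round $i$ goes to each member, follows the route of its bag and returns. By (b), this adds at most $2\rho_{i+1}$ steps per member. So the routes of all bags of any one round, and likewise those of all deposits, have total length at most $2\sum_im_i\rho_{i+1}$. Apart from its sets, a record of round $i$ takes $O(\rho_{i+1}\log(A\lambda))$ bits by (a)--(c), and the round has $O(m_i)$ records. By (d), the total length of all records is at most
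\begin{equation}\label{eq:total}
dN\lambda^\delta(\log\lambda)^{O(1)}\log A .
\end{equation}

Since $\tau$ is a constant, (b) and (c) also show that every record has length $\lambda^{O(1)}\log A\le\beta$, and that every node sends and receives $\lambda^{O(1)}$ records. The deposits at a small $j$ are disjoint nonempty subsets of $r^{-1}(j)$, so there are at most $2N/k$ of them. The records seen by one site therefore have total length at most
\begin{equation}\label{eq:site}
(N/k)\,\lambda^{O(1)}\log A .
\end{equation}

Let $\mu$ be the count table of these records. Then $CSP(\mu)$ is satisfiable, and it remains to bound its widths. Consider any collection of record variables. Suppose that together they select $h_\ell$ records of length $\ell$, and put $h=\sum_\ell\ell h_\ell$. For fixed $\ell$, the sets $Rec(s,t,\ell)$ are disjoint and contain at most $N2^\ell$ records altogether. So for every $\theta\ge1$, the variables for length $\ell$ have at most
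\[
\binom{N2^\ell}{h_\ell}\le(\theta4^\ell)^{h_\ell}\,\frac{(N/(\theta2^\ell))^{h_\ell}}{h_\ell!}\le(\theta4^\ell)^{h_\ell}\,e^{N/(\theta2^\ell)}
\]
joint assignments. Taking logarithms and summing over $\ell\ge1$, the collection has width at most $(2+\log\theta)h+2N/\theta$.

Apply this with $\theta=1$ to all record variables. Each of them lies in at most two scopes, and the variables of the selection instance add at most $N\log A$ to the total width. By~\eqref{eq:total}, the total width is at most $L$. Now apply it with $\theta=k$ to the record variables of one site. The other variables of the site add at most $\lceil N/k\rceil\log A$, so by~\eqref{eq:site} its width is at most $B$. Hence the algorithm returns true.

Finally, we bound the time. There are $(|\cF|+1)^{2k}$ choices of tags. The rest of the advice takes $(N/\lambda^{3/2})\cdot O(\lambda+\log A)$ bits, and a count table takes $O(k^2\beta\log N)$ bits. As $k\le N^{1/3}$, both quantities are $O((N\log A)/\sqrt\lambda)$. The same bound holds for $\beta$ and $B$, which covers listing the records and writing out the constraint tables. Since $L/B\ge\sqrt k$, each call to Theorem~\ref{th:csp} costs $2^{O(L/\sqrt\lambda)}=A^{O(dN/\lambda^\gamma)}$ times a polynomial.
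\end{proof}

\paragraph{Improving the basic algorithm}
A model of bounded branching provides its own skeleton. For the other models we produce a short list of skeletons, one of which fits. Intuitively, if a node has many successors, then revealing its rank bounds many other ranks at once, and only a few nodes need to be revealed in this way. Revealing a rank costs about $\lambda$ bits, which is too much to reach the sparsity we need. After a first pass we therefore reveal only the relative order of nodes that are close to each other.

\begin{theorem}\label{th:thin}
Let $D=\lceil\lambda^{1/4}\rceil$. One can list $2^{O((N/D)\log(A\lambda))}$ many $(D+1)$-skeletons, within the same time bound up to a polynomial factor, such that for every solution $\sigma$ and grading $r$ of it, some listed skeleton fits $(\sigma,r)$.
\end{theorem}

\begin{proof}
Given $(\sigma,r)$, we construct a fitting skeleton that can be rebuilt in polynomial time from a description of $O((N/D)\log(A\lambda))$ bits. This suffices, since we can decode all such descriptions and discard the results that are not $(D+1)$-skeletons. Order the nodes by rank, breaking ties by node number, and call this order $\prec$. To \emph{reveal} a set of nodes means to put the set and its ranks into the description, and to add to $E_0$ the path through the set in $\prec$-decreasing order.

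\emph{Thinning.} Consider a set $Y$ of nodes and a family of \emph{sources}. A source $x$ has an owner $\own(x)\in P$ and a set of \emph{targets} in $Y$. Some sources are \emph{live}, at most one per owner, and no target of a live source has a larger rank than its owner.

To thin the family with threshold $t$, scan the live sources in $\prec$-increasing order of their owners. \emph{Pick} a source if at least $t$ of its targets are not yet covered, that is, are not targets of earlier picks. There are at most $|Y|/t$ picks. For each covered node $u$, let $p(u)$ be the first pick that covers it, and add the edge $\own(p(u))\to u$ to $E_0$.

Next consider any source $x$ with at least $t$ targets. Sort its targets, with the uncovered ones first and the others from latest to earliest $p(u)$, breaking ties by node number. Let $u^*$ be the $t$-th target. If $u^*$ is uncovered, discard $x$. Otherwise replace the targets of $x$ by the first $t-1$ of them and the node $\own(p(u^*))$.

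If $x$ is live, fewer than $t$ of its targets were uncovered just after it was scanned. So $u^*$ was covered by then, $x$ is not discarded, and $r(\own(p(u^*)))\le r(\own(x))$. Thus live sources keep their defining property, and $r$ descends along the new edges of $E_0$.

Call two distinct picks \emph{neighbours} if, before the replacement, some source shares a target with each of them. Thinning leaves one \emph{obligation} for each pair of neighbours: $E_0$ must contain a path from the owner of the later pick to the owner of the earlier one. Once the obligations are met, every dropped target $u$ of $x$ is reachable in $E_0$ from $\own(p(u^*))$, by way of $\own(p(u))$. Moreover, the picks that share a target with a given source are pairwise neighbours. So the result of thinning, and its obligations, are determined by the family, the set of picks and the relative order of neighbours.

\emph{First pass.} Take one source for each pair $(u,o)$, with owner $u$ and targets $\suc(u,o)$, and let it be live if $o=\sigma(u)$. Thin with threshold $\lambda^2$. Reveal the owners of the at most $N/\lambda^2$ picks and record their options. This determines the result and meets all obligations. Each remaining source now has at most $\lambda^2$ targets.

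There are at most $AN$ sources, so at most $N/\lambda^2$ nodes are targets of more than $A\lambda^4$ sources. Reveal these nodes as well and remove them from all target sets. Each source sets aside the $\prec$-largest node that it loses, from which the others are reachable in $E_0$. Now each source has at most $\Delta=A\lambda^4$ targets, and each node is a target of at most $\Delta$ sources.

\emph{Later passes.} Thin this family with threshold $D$. The options whose sources have never been discarded are the allowed ones. For these, $\suc'(u,o)$ consists of the thinned targets and the node set aside, if any, so it has at most $D+1$ elements.

The obligations form a new family of sources. Its set $Y$ consists of the owners of the picks. Each of them owns one live source, whose targets are the owners of its earlier neighbours. A neighbour of a pick is reached by choosing a target, a source, a target and a pick, so each pick has at most $\Delta^4$ neighbours. The new family thus satisfies both degree bounds with $\Delta^4$ in place of $\Delta$.

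Thin the new family with threshold $D$, and add to $E_0$ the edges from each owner to its thinned targets. The old obligations are then met as soon as the new ones are. Continue until threshold $D$ has been used eight times. The last obligations concern at most $N/D^8\le N/\lambda^2$ nodes, and revealing these nodes meets them.

Each pass adds $O(N)$ edges to $E_0$, because a family of obligations has at most $N/D$ sources. So $|E_0|\le(D+1)N$ for $k\ge k_0$, and we have a $(D+1)$-skeleton that fits $(\sigma,r)$.

\emph{The description.} A subset of $P$ of size at most $N/t$, for $t\ge2$, takes $O((N/t)\log t)$ bits. The three revealed sets and the options of the first pass therefore take $O((N/\lambda^2)(\lambda+\log A))$ bits. In each of the eight later passes, the set of picks takes $O((N/D)\log(AD))$ bits.

The order of neighbours is an acyclic orientation of the neighbour graph, and the decoder knows that graph once it knows the picks. An acyclic orientation is determined by its out-degrees, as one sees by repeatedly removing a vertex of out-degree zero. All degrees are at most $\Delta^{O(1)}$, so this takes $O((N/D)\log\Delta)$ further bits. The total is $O((N/D)\log(A\lambda))$.
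\end{proof}

Algorithm~\ref{algo:main} combines the skeletons with the basic algorithm.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{A model $M$, a coalition $\Gamma$, a path formula $\psi$ whose state subformulae have been evaluated, and a power of two $k\ge k_0$.}
\KwResult{The states at which $\langle\Gamma\rangle\psi$ holds.}
$sat=\emptyset$\;
\For{$s\in S$}{
  build the instance of Theorem~\ref{th:reduce} for $J=\{s'\mid s'\sim_\Gamma s\}$\;
  \eIf{$N<k^3$}{try all assignments, and add $s$ to $sat$ if one is a solution\;}{
    \For{each skeleton $\cK$ listed by Theorem~\ref{th:thin}}{
      \lIf{$Solve(\cK)$}{add $s$ to $sat$}
    }
  }
}
\Return $sat$
\caption{$\llbracket\langle\Gamma\rangle\psi\rrbracket^F_{po}$}\label{algo:main}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $M$ be an explicit model with $n\ge2$ states and let $\phi$ be an $ATLK^F_{po}$ formula. The set of states satisfying $\phi$ can be computed deterministically within each of the following time bounds.
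\begin{enumerate}
\item[(i)] $a^{\varepsilon n}\,|M|^{O_\varepsilon(1)}\,|\phi|$, for every fixed $\varepsilon>0$.
\item[(ii)] $a^{O(n/\log^c n)}\,|M|^{O(1)}\,|\phi|$, for every fixed $c\in(0,1/4)$, if $|F|\le2^{\sqrt n}$.
\item[(iii)] The bound in (ii) for every fixed $c\in(0,1/2)$, if $|F|\le2^{\sqrt n}$ and the branching is bounded by a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Evaluate the subformulae from the inside out, using Algorithm~\ref{algo:main} for the strategic ones. If an instance has a solution, that solution has a grading by Theorem~\ref{th:grade}, some listed skeleton fits it by Theorem~\ref{th:thin}, and $Solve$ returns true on this skeleton by Theorem~\ref{th:solve}. If there is no solution, $Solve$ always returns false. Correctness now follows from Theorem~\ref{th:reduce}.

At most $n|\phi|$ instances arise, each with $N\le3n+1$, $A=2a\le a^2$ and $|\cF|\le|F|+1$. For $c\in(0,1/4)$ take $\gamma=c+1/4$. Multiplying the bounds of Theorems~\ref{th:solve} and~\ref{th:thin}, with $d=D+1$, an instance with $N\ge k^3$ takes time
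\begin{equation}\label{eq:time}
a^{O(n/\log^c k)}\,(|F|+2)^{2k}\,|M|^{O(1)},
\end{equation}
where the hidden constants do not depend on $k$.

For (i), take $c=1/5$ and a constant $k$ so large that the first factor is at most $a^{\varepsilon n}$. The second factor is then $|M|^{O_\varepsilon(1)}$. If $N<k^3$, there are at most $A^N\le|M|^{O_\varepsilon(1)}$ assignments to try.

For (ii), let $k$ be the largest power of two not exceeding $N^{1/3}$. If this is below $k_0$, then $N$ is bounded and we try all assignments. Otherwise $\log k=\Theta(\log n)$, and the second factor of~\eqref{eq:time} is $2^{O(n^{5/6})}$, which the first factor absorbs.

For (iii), choose $k$ in the same way, take $\gamma=c$, and replace the list by a single skeleton. It allows all options and has $\suc'=\suc$, except that the edges leaving $\top$ form $E_0$ and $\suc'(\top,\cdot)=\{\top\}$. This is a $d$-skeleton for a constant $d$, so $d\le\lambda$ after increasing $k_0$. It fits every solution with every grading, and Theorem~\ref{th:solve} gives the bound.
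\end{proof}

\begin{remark}
An LTL formula $\psi$ has a B\"uchi automaton for its negation with $2^{O(|\psi|)}$ states~\cite{VW}. So Theorem~\ref{th:main} holds, with the same proof, for every fixed formula of the ATL$^*$ extension of the logic under memoryless strategies. The constants then depend on the formula. In particular, any fixed number of strong fairness constraints may be added to the unconditional ones.
\end{remark}

\paragraph{Complexity considerations}
For one agent with $a$ actions and classes of size two, the algorithms of~\cite{BPQR13} examine $a^{n/2}$ strategies in the worst case. Theorem~\ref{th:main} lowers this to $a^{\varepsilon n}$ times a polynomial. Our exponent counts global states, however, whereas the number $\prod_{i\in\Gamma}|Act_i|^{|S_i|}$ of strategies depends on the sets $S_i$ of local states. Enumeration remains faster on models with very few local states.

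The standard hardness reduction for ATL$_{ir}$ (see~\cite{Schobbens,JD}) shows what further progress would require. Given a CNF formula with $v$ variables and $\ell$ literal occurrences, take one state per occurrence. A single agent observes only the variable of the current occurrence and chooses its truth value. A true literal leads to the next clause, or to a winning sink after the last clause. A false literal leads to the next literal of its clause, or to a losing sink if there is none. Add a distinguishable initial state leading to the first literal, give it and the sinks a single action, and let $F=\emptyset$. Then $\langle1\rangle G\neg lose$ holds initially iff the formula is satisfiable. The model has $\ell+3$ states, branching one and $2^v$ uniform strategies.

Consequently, a bound of $2^{o(n/\sqrt{\log n})}$ in (iii) for $a=2$ would improve on the bound $2^{O(m/\sqrt{\log m})}$ that Theorem~\ref{th:csp} gives for 3-SAT with $m$ clauses. Likewise, an algorithm for all models whose time is the number of uniform strategies raised to a fixed power below one, times a polynomial, would give a fixed saving over $2^v$ for CNF-SAT of unbounded width. Whether such a saving exists is listed as open in~\cite{CMZ}.

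\section{Conclusion}\label{sec:concl}

Earlier exact algorithms for memoryless strategies under partial observability and fairness constraints search through the uniform strategies, and their worst case is exponential in the number of states.

Building on Gaspers' theorem, we have shown that $ATLK^F_{po}$ can be checked on explicit models in time $a^{\varepsilon n}$ times a polynomial, for every fixed $\varepsilon>0$ and any number of fairness constraints. For fixed $a$ and at most $2^{\sqrt n}$ constraints, the time is $2^{o(n)}$ times a polynomial.

The hidden constants are very large, so the result concerns worst-case complexity and does not replace symbolic tools. We leave open whether every $c<1/2$ can be reached with unbounded branching, and whether the bounds extend to a number of strong fairness constraints that is linear in $n$.

\begin{thebibliography}{99}\small
\bibitem{AKPW} N. Alon, R. M. Karp, D. Peleg, D. West. A graph-theoretic game and its application to the $k$-server problem. \emph{SIAM J. Comput.} 24(1), 1995.
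\bibitem{AHK} R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. \emph{J. ACM} 49(5), 2002.
\bibitem{Awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32(4), 1985.
\bibitem{BPQR13} S. Busard, C. Pecheur, H. Qu, F. Raimondi. Reasoning about strategies under partial observability and fairness constraints. \emph{Proc. SR 2013}, EPTCS, 2013.
\bibitem{BPQR15} S. Busard, C. Pecheur, H. Qu, F. Raimondi. Reasoning about memoryless strategies under partial observability and unconditional fairness constraints. \emph{Inf. Comput.} 242:128--156, 2015.
\bibitem{BPQR19} S. Busard, C. Pecheur, H. Qu, F. Raimondi. Comparing approaches for model-checking strategies under imperfect information and fairness constraints. \emph{Int. J. Softw. Tools Technol. Transf.} 21(4):449--469, 2019.
\bibitem{Calta} J. Calta, D. Shkatov, H. Schlingloff. Finding uniform strategies for multi-agent systems. \emph{Proc. CLIMA}, 2010.
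\bibitem{CMZ} L. Chen, Y. Mao, G. Zhang. Refuting the Set Cover Conjecture via decision sparsification. arXiv:2612.05587, 2026.
\bibitem{Anthropic} Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Hexagon preprint 2610.00577, 2026.
\bibitem{Gaspers} S. Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63(4), 2001.
\bibitem{JD} W. Jamroga, J. Dix. Model checking abilities under incomplete information is indeed $\Delta_2^P$-complete. \emph{Proc. EUMAS}, 2006.
\bibitem{JKKM} W. Jamroga, M. Knapik, D. Kurpiewski, \L. Mikulski. Approximate verification of strategic abilities under imperfect information. \emph{Artif. Intell.} 277, 2019.
\bibitem{KW} D. J. Kleitman, K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41(2), 1982.
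\bibitem{LPS} D. Lehmann, A. Pnueli, J. Stavi. Impartiality, justice and fairness: the ethics of concurrent termination. \emph{Proc. ICALP}, 1981.
\bibitem{OpenAI} OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
\bibitem{Schobbens} P.-Y. Schobbens. Alternating-time logic with imperfect recall. \emph{Electron. Notes Theor. Comput. Sci.} 85(2), 2004.
\bibitem{VW} M. Y. Vardi, P. Wolper. Reasoning about infinite computations. \emph{Inf. Comput.} 115(1), 1994.
\bibitem{Acyclic} Counting connected and acyclic sets in subexponential time via Ring CSPs. Preprint, arXiv:2612.51118.
\bibitem{Ordering} Subexponential algorithms for vertex-ordering problems. Preprint, arXiv:2612.48266.
\end{thebibliography}

\end{document}
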